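\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon_0}
\newcommand{\sat}{\models}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\ang}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\title{Quantifying over All Formulas: An $\eps$ Threshold for\\ Well-Founded Transitive Awareness Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

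\begin{document}
\maketitle

\begin{abstract}
Halpern and R\^ego model knowledge of unawareness with a quantifier over formulas. To avoid circularity, they let it range only over quantifier-free sentences. We ask when it can range over all sentences or, equivalently, when agents can coin an accurate name for every sentence. We consider well-founded structures in which accessibility is transitive or, more generally, reachability takes boundedly many steps. In such a structure the circular truth definition has at most one solution. It has one whenever every world has rank below the ordinal $\eps$, whatever the number of agents and the languages of the worlds. The bound is exact: a one-agent structure built on the ordinals has no solution once the world $\eps$ is included. Below $\eps$, we describe the solution for that structure explicitly and show that its theory is decidable. The threshold for existence is also $\eps$ for one agent whose accessibility relation is a well-founded partial order.
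\end{abstract}

\section{INTRODUCTION}

An agent may suspect that there are relevant matters of which she has no conception. The basic models of awareness, due to Fagin and Halpern (1988) and to Heifetz, Meier, and Schipper (2006), cannot express this suspicion. Halpern and R\^ego (2009a) express it by quantifying over formulas: $X_i\exists x\neg A_ix$ says that agent $i$ explicitly knows that some formula escapes her awareness. In a second paper (2009b; HR hereafter) they let the language vary with the world, so that she can also be unsure whether anything escapes her.

In both papers, ``some formula'' means ``some quantifier-free sentence''. Otherwise $\forall x\,x$ would be one of its own instances, and truth could not be defined by recursion. As a result, the statements for which the logic was designed are outside the range of its quantifier. HR close with a related problem. People coin names for concepts that they can describe, and HR leave the resulting change of language for further research. The same circle appears here. A name is a primitive proposition, so it enlarges the range of the quantifier, and may thereby change the meaning of the description that it was meant to abbreviate.

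A circular definition is a system of equations, which may have no solution, one, or many. We study the system obtained by letting the quantifier range over all sentences. Its solutions correspond exactly to the ways of giving every sentence an accurate name in the semantics of HR. Our main results concern well-founded structures, such as those in which an agent looks back on earlier stages of her own history. We assume that accessibility is transitive or, more generally, that reachability takes boundedly many steps. As in HR, awareness is generated by primitive propositions, and agents know what they are aware of.

Well-foundedness does not remove the circle, since a sentence and its instances are evaluated at the same world. Nevertheless, we show that there is never more than one solution, and that there is one if all worlds have rank below
\[
\eps=\sup\{\omega,\ \omega^\omega,\ \omega^{\omega^\omega},\ \dots\}.
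\]
We then show that this bound cannot be improved. When the worlds are the ordinals, with one primitive proposition recording parity, the equations are solvable below $\eps$ and contradictory at $\eps$. The contradiction is K\"onig's (1905) paradox of the least undefinable ordinal, and in this language that ordinal turns out to be $\eps$. We also determine which sets of smaller ordinals the sentences define, and prove that the resulting theory is decidable. These results do not cover partitional structures, where a solution can fail to exist for simpler reasons (Example~\ref{ex:star}).

Keeping a substitutional quantifier out of its own instances is the standard safeguard (Kripke 1976). The usual alternative is to quantify over events rather than sentences (Fine 1970; Fritz 2024), as Fritz and Lederman (2015) and Schipper (2022) do for unawareness. The work closest to ours in spirit is that of Halbach, Leitgeb, and Welch (2003), who ask which frames admit a self-referential necessity predicate. In their setting every well-founded frame does, whatever its rank. Our existence proof borrows the hierarchy of reflection modalities from polymodal provability logic (see Beklemishev and Gabelaia 2014), and the notation system for $\eps$ built from such modalities (Ignatiev 1993; Beklemishev 2004). Our nonexistence proof adapts the composition method for monadic theories of ordinals (B\"uchi 1973; Shelah 1975). It uses stationary sets in a way suggested by Gurevich, Magidor, and Shelah (1983) and Blass (1990). Its main new ingredient is Lemma~\ref{lem:descent}, which trades a block of set quantifiers for two ordinal exponentiations.

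Section~\ref{sec:hr} recalls the HR model, and Section~\ref{sec:new} introduces the unrestricted semantics. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses them. The proofs are in the appendix.

\section{THE HR MODEL}\label{sec:hr}

Fix agents $1,\dots,n$ and a countably infinite set $\Phi$ of primitive propositions. Formulas are built from $\Phi$ and variables $x,y,\dots$ using $\neg$, $\land$, $\forall x$, and the operators $K_i$ (implicit knowledge), $A_i$ (awareness), and $X_i$ (explicit knowledge). The other connectives and $\exists x$ are the usual abbreviations, and $\top$ stands for $\forall x(x\rimp x)$. A \emph{sentence} has no free variables. We write $\Phi(\phi)$ for the set of primitive propositions in $\phi$, and omit the subscript $i$ when there is one agent.

A \emph{structure} (HR's extended awareness structure) is a tuple
\[
M=(S,\Lan,\pi,\K_1,\dots,\K_n,\A_1,\dots,\A_n).
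\]
Each world $s\in S$ has a nonempty language $\Lan(s)\subseteq\Phi$, and $\pi(s,p)$ is the truth value of $p\in\Lan(s)$. At $s$, agent $i$ considers the worlds in $\K_i(s)\subseteq S$ possible, and is aware of the sentences in $\A_i(s)$. We adopt the two standing assumptions of HR.
\begin{itemize}
\item Awareness is generated by primitive propositions: there is a set $\Phi_i(s)\subseteq\Lan(s)$ such that $\phi\in\A_i(s)$ iff $\Phi(\phi)\subseteq\Phi_i(s)$.
\item Agents know what they are aware of: $\Phi_i(t)=\Phi_i(s)$ for $t\in\K_i(s)$.
\end{itemize}
A sentence $\phi$ is \emph{defined at $s$} if $\Phi(\phi)\subseteq\Lan(s)$. A sentence holds only where it is defined. For sentences defined at $s$, the clauses are
\[
\begin{array}{lll}
s\sat p&\text{iff}&\pi(s,p)=\mathbf{true};\\
s\sat\neg\phi&\text{iff}&s\not\sat\phi;\\
s\sat\phi\land\psi&\text{iff}&s\sat\phi\text{ and }s\sat\psi;\\
s\sat K_i\phi&\text{iff}&t\sat\phi\text{ for all }t\in\K_i(s);\\
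s\sat A_i\phi&\text{iff}&\phi\in\A_i(s);\\
s\sat X_i\phi&\text{iff}&s\sat K_i\phi\text{ and }s\sat A_i\phi;\\
s\sat\forall x\phi&\text{iff}&s\sat\phi[x/\psi]\text{ for all quantifier-free sentences $\psi$ defined at $s$.}
\end{array}
\]
They determine a unique relation, by recursion on the number of quantifiers and then on length. We call it \emph{HR truth}.

\section{THE UNRESTRICTED SEMANTICS}\label{sec:new}

\begin{definition}
A \emph{solution} for $M$ is a relation $\sat$ between worlds and sentences that meets all the conditions above, with the last clause replaced by
\[
s\sat\forall x\phi\quad\text{iff}\quad s\sat\phi[x/\psi]\text{ for \emph{all} sentences $\psi$ defined at $s$.}
\]
\end{definition}

Solutions can also be described within the semantics of HR. For each sentence $\phi$ over $\Phi$, add a new primitive proposition $q_\phi$, the \emph{name} of $\phi$. It belongs to the language of the worlds where $\phi$ is defined, and an agent is aware of it where she is aware of $\phi$. A \emph{lexicon} for $M$ is a choice of truth values for the names such that, under HR truth in the enlarged structure, each sentence $q_\phi\Leftrightarrow\phi$ holds wherever it is defined.

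\begin{proposition}\label{pro:lexicon}
Lexicons for $M$ and solutions for $M$ correspond one to one, by the rule that $s\sat\phi$ iff $q_\phi$ is true at $s$.
\end{proposition}

Some hypothesis on $M$ is needed for a solution to exist.

\begin{example}\label{ex:star}
There is one agent, and she always considers all the worlds $s_0,s_1,\dots,s_\infty$ possible. Every world has language $\Phi=\{p_0,p_1,\dots\}$, she is aware of all of it, and $p_j$ is true only at $s_j$. Suppose that there is a solution, and let
\[
\iota=\exists x\bigl(x\land\forall y(y\rimp K(x\rimp y))\bigr).
\]
Then $\iota$ holds at each $s_j$ with $j$ finite, with witness $p_j$. If it failed at $s_\infty$, then $\neg\iota$ would be a witness there. So it has a witness $\psi$ at $s_\infty$, and taking $y=\neg p_j$ shows that $\psi$ holds nowhere else. Every finite set of worlds is now the truth set of a sentence. Hence exchanging $s_\infty$ with $s_j$ preserves the family of truth sets. If $p_j$ does not occur in $\psi$, the exchange also preserves the truth set of $\psi$ (by Lemma~\ref{lem:henkin}), a contradiction.
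\end{example}

\section{THE THRESHOLD}\label{sec:main}

Let $R$ be the union of the relations $\K_i$, and let $s\dn$ be the set of worlds reachable from $s$ in one or more $R$-steps. The structure $M$ is \emph{well founded} if there is no infinite $R$-path. Each world then has a \emph{rank} $\rho(s)=\sup\{\rho(t)+1:t\in s\dn\}$. We call $M$ \emph{pretransitive} if there is an $m\ge1$ such that, for all $s$, every world in $s\dn$ is reachable from $s$ in at most $m$ steps. For one agent, the case $m=1$ is transitivity, the property behind positive introspection.

\begin{theorem}\label{thm:exists}
Let $M$ be well founded and pretransitive.
\begin{itemize}
\item[(a)] $M$ has at most one solution.
\item[(b)] If every world of $M$ has rank less than $\eps$, then $M$ has a solution.
\end{itemize}
\end{theorem}

For a small instance, let an agent who is aware only of $p$ consider possible two worlds of rank $0$, with languages $\{p\}$ and $\{p,q\}$. The solution satisfies HR's motivating formula $\neg X\forall xAx\land\neg X\neg\forall xAx$, now with the quantifier ranging over every sentence.

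The proof turns on \emph{separators}. A separator for $s$ is a sentence that is false at $s$ and true throughout $s\dn$, and of which all agents are aware at all these worlds. K\"onig's argument shows that, in a solution, every world has a separator. A separator makes the truth value of an instance at $s$ independent of its values elsewhere, and this turns the circular definition into a recursion on rank. The recursion breaks down only at a world where it fails to produce a separator. We show that such a world satisfies reflection principles that force its rank to be at least $\eps$.

To see that a breakdown does occur, let $M_\alpha$ be the one-agent structure whose worlds are the ordinals $\gamma<\alpha$, with $\K(\gamma)=\{\delta:\delta<\gamma\}$. Every world has language $\{p\}$, and the agent is aware of $p$. It is true at the even ordinals, that is, those whose finite part is even. The world $\gamma$ has rank $\gamma$.

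\begin{theorem}\label{thm:sharp}
$M_\alpha$ has a solution iff $\alpha\le\eps$.
\end{theorem}

The proof requires an exact description of the solution below $\eps$. From now on, ordinals other than $\omega_1$ are countable. Write $\delta$ in Cantor normal form as $\omega^{\xi_1}+\dots+\omega^{\xi_r}$ with $\xi_1\ge\dots\ge\xi_r$. We call the $\xi_j$ the \emph{exponents} of $\delta$, and write $\delta[\xi]$ for the number of times that $\xi$ occurs among them. Let $\ell\delta=\xi_r$, with $\ell0=0$. For an interval $I$ of ordinals, let $e_I(\delta)$ be the least exponent of $\delta$ in $I$, if there is one.

\begin{definition}\label{def:regular}
The \emph{regular} sets form the smallest Boolean algebra of subsets of $\omega_1$ that contains
\begin{itemize}
\item[(i)] $\{\delta:\delta[\xi]\in U\}$, for each $\xi$ and each ultimately periodic $U\subseteq\omega$;
\item[(ii)] $\{\delta:e_I(\delta)\text{ exists and }\ell(e_I(\delta))\in Y\}$, for each interval $I$ and each regular $Y$.
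\end{itemize}
A regular subset of $\gamma$ is the intersection of $\gamma$ with a regular set.
\end{definition}

\begin{theorem}\label{thm:regular}
In the solution for $M_{\eps}$, the truth sets of sentences are exactly the regular subsets of $\eps$. It is decidable whether a given sentence holds at all worlds, and whether it holds at a world given in iterated Cantor normal form.
\end{theorem}

Well-founded structures are irreflexive, so they do not validate the truth axiom $K\phi\rimp\phi$. For one agent, adding this axiom leaves the threshold for existence unchanged. Let $M^r$ be the result of replacing $\K$ in $M$ by its reflexive closure.

\begin{theorem}\label{thm:reflexive}
If $M$ is a well-founded transitive one-agent structure in which all ranks are less than $\eps$, then $M^r$ has a solution. The structure $M^r_{\eps+1}$ has none.
\end{theorem}

\section{DISCUSSION}\label{sec:disc}

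By Proposition~\ref{pro:lexicon}, these theorems answer one version of HR's question about language change. Think of the worlds of $M_\alpha$ as stages in an agent's history. Before stage $\eps$ she can have an accurate name for every sentence, and there is only one way to interpret the names. Each stage is then the first at which some name is false. At stage $\eps$, no interpretation agrees with all the definitions. The obstacle is a shortage of undefined vocabulary. If a countable well-order has a common language, of which the agent is aware, containing for each world a primitive proposition true only there, then separators are always available and our construction gives a solution.

Quantifying over fewer sets can make more ordinals definable. With quantification over all sets of earlier stages, every sentence true at $\omega^\omega$ is already true at a smaller ordinal (B\"uchi 1973; Shelah 1975). With quantification over the sets that sentences define, $\omega^\omega$ is the first limit ordinal in which any two closed unbounded sets meet. To the agent, it therefore looks like $\omega_1$. She identifies that stage by the limits of what she can describe, and repeating this device takes her through all the stages below $\eps$.

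Theorem~\ref{thm:exists} guarantees a solution below $\eps$, but does not classify the structures of larger rank that have one. Nor do we give a criterion for partitional structures, which are the ones most used in economics. Finally, we do not know whether the sentences valid in all the solutions given by Theorem~\ref{thm:exists}(b) can be recursively axiomatized.

\appendix
\section{PROOFS}

We begin by relating substitution to an ordinary recursive semantics. A \emph{concept} is a tuple $(D,U_1,\dots,U_n,T)$ of sets of worlds with $U_i,T\subseteq D$. Relative to a truth relation, the concept of a sentence records where it is defined, where each agent is aware of it, and where it holds.

For a family $\B$ of concepts, define $\sat_\B$ by recursion on formulas, relative to an assignment of concepts to free variables. A formula is defined at $s$ if its primitive propositions and the concepts of its free variables are all defined at $s$, and likewise for awareness. A variable holds at the worlds in the set $T$ of its concept. At $s$, the quantifier ranges over the members of $\B$ defined at $s$. The other clauses are unchanged. Call $\B$ \emph{self-generating} if it is the family of concepts of all sentences under $\sat_\B$.

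\begin{lemma}\label{lem:henkin}
The solutions for $M$ are exactly the relations $\sat_\B$ with $\B$ self-generating. HR truth is $\sat_\B$ for the family $\B$ of concepts of quantifier-free sentences.
\end{lemma}

\begin{proof}
Let $\sat$ be a solution and $\B$ its family of concepts. By induction on $\phi$, the sentence $\phi[\vec x/\vec\psi]$ holds at $s$ under $\sat$ iff $\phi$ holds at $s$ under $\sat_\B$ with $\vec x$ assigned the concepts of $\vec\psi$. So $\sat$ is $\sat_\B$, and $\B$ is self-generating. The same induction applies to HR truth. Conversely, under any $\sat_\B$, substituting a sentence for a variable has the same effect as assigning its concept. If $\B$ is self-generating, this gives the unrestricted quantifier clause.
\end{proof}

Let $\cone(s)=\{s\}\cup s\dn$. Truth at $s$ under $\sat_\B$ depends only on the restrictions of the concepts to $\cone(s)$. Similarly, a solution restricts to a solution on every $R$-closed set, and a relation that is a solution on every cone is a solution.

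\begin{proof}[Proof of Proposition~\ref{pro:lexicon}]
Fix truth values for the names. Let $\sat$ be the corresponding relation, and let $\B$ be the family of concepts of the names. If the values form a lexicon, or if $\sat$ is a solution, then $\sat$ obeys all the clauses other than that for $\forall$. In either case, by induction, a quantifier-free sentence of the enlarged language has the same concept as $q_\phi$, where $\phi$ results from spelling out its names. By Lemma~\ref{lem:henkin}, HR truth in the enlarged structure is then $\sat_\B$. So both conditions say that $\sat$ and $\sat_\B$ agree on the sentences over $\Phi$.
\end{proof}

\subsection*{Existence and uniqueness}

Let $M$ be well founded and pretransitive, with bound $m$. Put
\[
E\phi=\textstyle\bigwedge_iK_i\phi,\qquad
\Box\phi=E\phi\land\dots\land E^m\phi,\qquad
\Com(\phi)=\bigwedge_i(A_i\phi\land\Box A_i\phi).
\]
If $\phi$ is defined at $s$, then $\Box\phi$ holds at $s$ iff $\phi$ holds throughout $s\dn$. A sentence $\phi$ is \emph{common at $s$} if $\Com(\phi)$ holds there, that is, if all agents are aware of $\phi$ throughout $\cone(s)$. It is then defined and common at every world of $\cone(s)$. Sentences without primitive propositions are common everywhere. Thus a separator for $s$ is a sentence that is common at $s$, false at $s$, and true on $s\dn$.

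\begin{lemma}\label{lem:konig}
In a solution, every world has a separator.
\end{lemma}

\begin{proof}
The sentence $\nu=\exists x(\Com(x)\land\neg x\land\Box x)$ holds exactly at the worlds that have a separator. If it fails somewhere, let $s$ be a world of least rank where it fails. Then $\nu$ is a separator for $s$, a contradiction.
\end{proof}

Suppose that a solution on $s\dn$ is given. Let $\F$ consist of the concepts on $\cone(s)$ that, for some sentence $\psi$, agree with $\psi$ in definedness and awareness on $\cone(s)$ and in truth value on $s\dn$. If $\psi$ is defined at $s$, both truth values at $s$ are allowed. We call $\sat_\F$ the \emph{free extension} to $s$. By Lemma~\ref{lem:henkin}, it agrees with the given solution on $s\dn$.

\begin{lemma}\label{lem:reflect}
If $s$ has no separator in the free extension, then $\rho(s)\ge\eps$.
\end{lemma}

\begin{proof}
We work in the free extension. Using a fresh variable $x$ each time, define
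\[
\ang0\phi=\neg\Box\neg\phi,\qquad
\ang{k+1}\phi=\forall x\bigl(\Com(x)\land\ang kx\rimp\ang k(\phi\land\ang kx)\bigr).
\]
Every free occurrence of $x$ in $\ang kx$ is in the scope of some $K_i$. Since $s\notin s\dn$, the truth value of $x$ at $s$ is irrelevant to it. Hence, for $t\in\cone(s)$ and $\phi$ common at $t$,
\begin{equation}\label{eq:diamond}
t\sat\ang{k+1}\phi\quad\text{iff}\quad t\sat\ang k\psi\rimp\ang k(\phi\land\ang k\psi)\text{ for all sentences $\psi$ common at $t$.}
\end{equation}
The following hold for all $t\in\cone(s)$ and all $\phi,\phi'$ common at $t$.
\begin{itemize}
\item \emph{Monotonicity.} If $\phi\rimp\phi'$ holds on $t\dn$ and $t\sat\ang k\phi$, then $t\sat\ang k\phi'$.
\item \emph{Transitivity.} If $t\sat\ang k\ang k\phi$, then $t\sat\ang k\phi$.
\end{itemize}
Both are clear for $k=0$, and monotonicity passes from $k$ to $k+1$ by (\ref{eq:diamond}). For transitivity, suppose that $t\sat\ang{k+1}\ang{k+1}\phi$ and $t\sat\ang k\psi$, with $\psi$ common at $t$. Then $t\sat\ang k(\ang{k+1}\phi\land\ang k\psi)$. Applying (\ref{eq:diamond}) on $t\dn$, and then monotonicity, gives $t\sat\ang k\ang k(\phi\land\ang k\psi)$. So $t\sat\ang k(\phi\land\ang k\psi)$, as required.

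For $\alpha<\eps$, define sentences without primitive propositions by
\[
W_k^0=\top,\qquad W_k^\alpha=W_{k+1}^\beta\land\ang kW_k^{\alpha_0},
\]
where $\omega^\beta$ is the last term of the normal form of $\alpha$ and $\alpha_0$ is the sum of the others. This is a recursion because $\alpha<\eps$ implies $\beta<\alpha$. We claim that
\begin{equation}\label{eq:worm}
\text{if $\alpha'<\alpha$ and $t\sat W_k^\alpha$, then $t\sat\ang kW_k^{\alpha'}$.}
\end{equation}
We use induction on $\alpha$, for all $k$ and $t$. The case $\alpha'=\alpha_0$ is immediate. The case $\alpha'<\alpha_0$ follows from the claim for $\alpha_0$, monotonicity, and transitivity. Otherwise $\alpha'=\alpha_r$, where $\alpha_j=\alpha_0+\omega^{\beta_1}+\dots+\omega^{\beta_j}$ and $\beta>\beta_1\ge\dots\ge\beta_r$. The claim for $\beta$ gives $t\sat\ang{k+1}W_{k+1}^{\beta_j}$. By (\ref{eq:diamond}), therefore, $t\sat\ang kW_k^{\alpha_{j-1}}$ implies $t\sat\ang kW_k^{\alpha_j}$. Applying this for $j=1,\dots,r$ proves (\ref{eq:worm}). It follows by induction on $\alpha$ that $t\sat W_0^\alpha$ implies $\rho(t)\ge\alpha$.

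Now assume that $s$ has no separator. Then every $\phi$ that is common and true at $s$ satisfies $s\sat\ang k\phi$, for all $k$. For $k=0$, the alternative is that $\neg\phi$ is a separator. For $k+1$, apply the statement for $k$ to $\phi\land\ang k\psi$ and use (\ref{eq:diamond}). Induction on $\alpha$ now gives $s\sat W_k^\alpha$ for all $k$ and all $\alpha<\eps$. Hence $\rho(s)\ge\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exists}]
Consider a relation on $\cone(s)$ that extends a solution on $s\dn$ and is either a solution or the free extension. Suppose that it gives $s$ a separator $\sigma$. We claim that its family of concepts is $\F$. Inclusion in $\F$ is clear. For the converse, only the sentences $\psi$ defined at $s$ need attention. For these, $\psi\land\sigma$ and $\psi\lor\neg\sigma$ have the concept of $\psi$, except that the first is false at $s$ and the second is true there.

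By the claim and Lemmas~\ref{lem:henkin} and~\ref{lem:konig}, a solution on $\cone(s)$ is the free extension of its restriction to $s\dn$. This proves (a), by induction on rank.

For (b), assume inductively that each cone below $s$ has a solution. By (a) these agree on overlaps, so they form a solution on $s\dn$. By Lemma~\ref{lem:reflect}, its free extension gives $s$ a separator. By the claim, $\F$ is self-generating, so the free extension is a solution on $\cone(s)$. The solutions on all the cones combine in the same way.
\end{proof}

\subsection*{Regular words}

Put $\lambda\delta=\ell\ell\delta$ and $\kappa_\eta=\omega^{\omega^\eta}$. Then $\lambda\kappa_\eta=\eta$ and $\kappa_{\eps}=\eps$. For $\eta\ge1$, the function $\lambda$ maps $\kappa_\eta$ onto $\eta$, and takes each value cofinally often. Moreover,
\begin{equation}\label{eq:lambda}
\lambda(\alpha+\delta)=\lambda\delta\ \text{ if }\delta>0,\qquad
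\lambda(\omega^\zeta\cdot\delta)=\lambda\delta\ \text{ if $\zeta$ is $0$ or a successor.}
\end{equation}

A \emph{coloring} is a map from $\omega_1$ to a finite set, with regular fibers. A \emph{regular word} is the restriction of a coloring to an ordinal, its length. Regular words of equal length can be paired, and their letters can be renamed by any map.

A \emph{scheme} is a partition of $\omega_1$ into finitely many intervals $I$, each equipped with a \emph{reading} of ordinals $\delta$. If $I=\{\xi\}$, the reading is an ultimately periodic function of $\delta[\xi]$. Otherwise it is $g_I(\ell(e_I(\delta)))$ for a coloring $g_I$, with a special value when $e_I(\delta)$ does not exist. An interval can be split without losing information, since its least exponent is that of the first part that contains one. Taking common refinements, we see that the colorings are exactly the functions of the readings of a scheme.

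\begin{lemma}\label{lem:words}\leavevmode
\begin{itemize}
\item[(a)] Intervals and finite sets are regular.
\item[(b)] A concatenation $uw$ is regular iff $u$ and $w$ are.
\item[(c)] A word of length $\omega^\xi\cdot\gamma$, cut into blocks of length $\omega^\xi$, is regular iff it has finitely many distinct blocks, each is regular, and their sequence is a regular word of length $\gamma$.
\item[(d)] A word of length $\alpha\cdot\omega$, cut into blocks of length $\alpha>0$, is regular iff the blocks are regular and their sequence is ultimately periodic.
\item[(e)] Let $\eta\ge1$. If $c$ is regular of length $\eta$, then $\delta\mapsto c(\lambda\delta)$ is regular of length $\kappa_\eta$. If $w$ is regular of length $\kappa_\eta$, there are a successor $\zeta<\omega^\eta$ and a regular word $d$ of length $\eta$, whose letters are blocks of length $\omega^\zeta$, such that the $\delta$th such block of $w$ is $d(\lambda\delta)$ for $0<\delta<\kappa_\eta$.
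\end{itemize}
\end{lemma}

\begin{proof}
(a) Whether $\delta<\alpha$ is determined by $\min(\delta[\xi],\alpha[\xi]+1)$ for the exponents $\xi$ of $\alpha$, and by which of the remaining intervals contain an exponent of $\delta$.

(b) By (a), it suffices that images and preimages of regular sets under $\delta\mapsto\alpha+\delta$ be regular. By composition we may take $\alpha=\omega^\xi$. This map fixes every $\delta\ge\omega^{\xi+1}$, and otherwise just adds $1$ to $\delta[\xi]$. In a scheme with $\{\xi\}$ as an interval, that shifts one ultimately periodic function.

(c) Take a scheme with $\{\xi\}$ as an interval, and a position $\omega^\xi\delta+\delta'$ with $\delta'<\omega^\xi$. Its readings below $\xi$ are readings of $\delta'$. Its other readings are readings of $\delta$ on translated intervals, since $\ell(\xi+e)=\ell e$ for $e>0$. So its letter is a function of a coloring of $\delta$ and a coloring of $\delta'$. Conversely, schemes for two such colorings combine into one, after $\{0\}$ is split off in the first. Being such a function is equivalent to the stated condition.

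(d) The regular words of length $\omega$ are the ultimately periodic ones, so (c) covers $\alpha=\omega^\xi$. In general, let $\alpha=\omega^\xi k+\alpha'$ with $1\le k<\omega$ and $\alpha'<\omega^\xi$. Then $\alpha j=\omega^\xi kj+\alpha'$ for $j\ge1$. Apart from an initial part, each $\alpha$-block is thus cut in a fixed way from $k+1$ consecutive $\omega^\xi$-blocks. Each $\omega^\xi$-block is cut from at most two consecutive $\alpha$-blocks, in a way that depends only on its index modulo $k$. By (b), the conditions for $\alpha$ and $\omega^\xi$ are equivalent.

(e) The first assertion follows from Definition~\ref{def:regular}(ii) with $I=\omega_1$. For the second, take a scheme for $w$. Since $\omega^\eta$ is a limit, we may refine it so that $I=[\zeta,\omega^\eta)$ is one of its intervals, with $\zeta$ a successor. For $\delta>0$ and $\delta'<\omega^\zeta$, the reading of $\omega^\zeta\delta+\delta'$ on $I$ is $g_I(\lambda\delta)$, by (\ref{eq:lambda}). The other readings depend only on $\delta'$.
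\end{proof}

We use \emph{monadic formulas} to describe regular words. They have point variables, set variables, $<$, $=$, $\in$, and predicates for the letters. \emph{Set variables always range over regular sets.} Atomic formulas have \emph{level} $0$. Connectives and point quantifiers do not raise the level, and a block $\exists X_1\dots\exists X_r$ raises it by one. We identify an ordinal with the word of that length over a one-letter alphabet.

A \emph{type map} is a function from the regular words over a finite alphabet $\Sigma$ to a finite set, built by the following rules.
\begin{itemize}
\item The \emph{basic} map sends a word to the set of its subsequences of length at most $2$.
\item A pair of type maps is a type map.
\item If $h$ is a type map over $\Sigma\times\{0,1\}$, its \emph{point extension} sends $w$ to
\[
\bigl(h(w,\emptyset),\ \{h(w,\{\delta\}):\delta<|w|\}\bigr),
\]
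where $(w,X)$ is $w$ with the positions in $X$ marked.
\item If $h$ is a type map over $\Sigma\times\{0,1\}^r$, its \emph{set extension} sends $w$ to the set of values $h(w')$ of the \emph{lifts} of $w$. These are the regular words $w'$ with first component $w$.
\end{itemize}
The level of a type map is the nesting depth of its set extensions. If free variables are coded in the alphabet, the four rules match atomic formulas, connectives, point quantifiers, and blocks. So the truth of a formula of level $k$ is determined by a type map of level $k$.

\begin{lemma}\label{lem:compose}
For each type map $h$ there are operations on its set of values such that $h(uw)=h(u)h(w)$ and, for nonempty $u$, $h(u^\omega)=h(u)^\omega$.
\end{lemma}

\begin{proof}
This is clear for the basic map and for pairs. For a point extension, put
\[
(m,P)(m',P')=(mm',\,Pm'\cup mP'),\qquad
(m,P)^\omega=(m^\omega,\{m^jqm^\omega:j\ge0,\ q\in P\}).
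\]
For a set extension, multiply sets elementwise, and let $P^\omega$ consist of all $qr^\omega$ with $q$ and $r$ nonempty products of elements of $P$. These formulas are correct by Lemma~\ref{lem:words}(b) and (d).
\end{proof}

We write $1$ for the value of the empty word.

Next we isolate a kind of recursion that needs no set quantifiers. Let $g$ and $\Lambda$ be finite-valued functions on the regular words over a finite alphabet. We say that $g$ arises from $\Lambda$ by \emph{accumulation} if there are a finite set $Q$, a map $\tau$ into $Q$, and a map $o$ such that, for every regular word $c$,
\[
Z_\beta=\{\tau(Z_{\beta'},\Lambda(c\rs\beta'),c(\beta')):\beta'<\beta\}\quad(\beta\le|c|),\qquad g(c)=o(Z_{|c|},\Lambda(c)).
\]
Call $g$ \emph{simple} if it arises in this way from a constant $\Lambda$. Say that $g$ has level $k$ if each of its fibers is defined by a sentence of level at most $k$.

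\begin{lemma}\label{lem:accumulate}\leavevmode
\begin{itemize}
\item[(a)] The simple functions are closed under forming tuples, renaming input letters, and accumulation. So are the functions of level $k$. In particular, simple functions have level $0$.
\item[(b)] For each letter $a$ of a finite alphabet, let $B_a$ be a set of input letters of $g$. Put
\[
g^\exists(c)=\{g(d):\text{$d$ is regular, $|d|=|c|$, and $d(\beta)\in B_{c(\beta)}$ for all $\beta$}\}.
\]
If $g$ has level $k$, then $g^\exists$ has level $k+1$. If $g$ is simple, then $g^\exists$ has level $0$.
\item[(c)] If $g$ is simple and $a$ is a letter, then $g$ has the same value on all constant words with letter $a$ and length at least $|Q|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Renaming is immediate. Two recursions, the second of which may consult the first, can be run together by accumulating pairs. The projections of the accumulated set are then the two original sets. This handles simple functions.

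For level $k$, only accumulation needs an argument. The sets $Z_\beta$ increase, by one element at each of at most $|Q|$ positions. So $Z_{|c|}=Z$ iff there are an enumeration $q_1,\dots,q_j$ of $Z$ and positions $\beta_1<\dots<\beta_j$ with the following property. For each position $\beta$, if exactly $i$ of the chosen positions precede $\beta$, then $\tau(\{q_1,\dots,q_i\},\Lambda(c\rs\beta),c(\beta))$ equals $q_{i+1}$ when $\beta=\beta_{i+1}$, and lies in $\{q_1,\dots,q_i\}$ otherwise. This uses only point quantifiers and the definitions of the fibers of $\Lambda$, relativized to initial segments.

(b) One block of set quantifiers expresses the existence of $d$. If $g$ is simple, use instead the condition in (a), requiring at each position $\beta$ that \emph{some} letter of $B_{c(\beta)}$ satisfy it. When this holds, choose the first suitable letter at each position. The resulting word $d$ is a renaming of $c$ on each of finitely many intervals, so it is regular.

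(c) On a constant word, once $Z_{j+1}=Z_j$, the set never changes again. This happens for some $j\le|Q|$.
\end{proof}

A \emph{block family} is a finite tuple $u=(u_a)$ of regular words whose common length is a power of $\omega$. If $c$ is a regular word of length $\eta\ge1$ over its index set, let
\[
c\ang u=\prod_{\delta<\kappa_\eta}u_{c(\lambda\delta)},
\]
where the product denotes concatenation. This word is regular by Lemma~\ref{lem:words}(c) and (e). If $c$ is empty, let $c\ang u$ be empty. Since $\lambda\delta=0$ for finite $\delta$, a nonempty $c$ satisfies
\begin{equation}\label{eq:absorb}
c\ang u=u_{c(0)}\,c\ang u=\prod_{0<\delta<\kappa_\eta}u_{c(\lambda\delta)}.
\end{equation}

The next lemma is the central step. It computes the type of $c\ang u$ from $c$ using one level fewer.

\begin{lemma}\label{lem:descent}
Let $h$ be a type map of level $k$ with set of values $N$. There is a function $F$ from regular words over $N$ to $N$ such that
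\[
h(c\ang u)=F\bigl(\beta\mapsto h(u_{c(\beta)})\bigr)
\]
for every block family $u$ and every nonempty regular $c$. If $k=0$, then $F$ is simple. Otherwise $F$ has level $k-1$.
\end{lemma}

\begin{proof}
We use induction on the type map. For the basic map, $h(c\ang u)$ consists of all words of length at most $2$ over the letters that occur in the words $u_{c(\beta)}$, and this is computed by a simple function. Pairs are covered by Lemma~\ref{lem:accumulate}(a). So let $h'$, with values in $N'$, be an extension of $h$, and let $F$ be given for $h$.

\emph{Definition of $F'$.} Let $\bar c$ be a regular word over $N'$ of length $\eta$. We define maps $G_\beta$ (for $\beta\le\eta$) and $T_\beta$ (for $\beta<\eta$) from $N'$ to $N'$ by recursion. Put $G_0(v)=1$ and
\[
T_\beta(v)=vG_\beta(v)\bigl(\bar c(\beta)\,vG_\beta(v)\bigr)^\omega.
\]
Let $O_\beta(v)$ be the closure of $\{v\}$ under the maps $T_{\beta'}$ with $\beta'<\beta$. Now let $\beta\ge1$. For a set extension, let $\Lambda_\beta(v)$ be the set of all $F(d)$ such that $d$ is regular of length $\beta$ and $d(\beta')\in\bar c(\beta')v$ for all $\beta'<\beta$. Put
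\begin{equation}\label{eq:set}
G_\beta(v)=\bigcup_{v'\in O_\beta(v)}(\bar c(0)v')\,\Lambda_\beta(v').
\end{equation}
For a point extension, write the two components of $v\in N'$ as $v_0$ and $v_1$. Let $\Lambda_\beta(v)$ be the value of $F$ on the word $\beta'\mapsto(\bar c(\beta')v)_0$ of length $\beta$. Put
\begin{equation}\label{eq:point}
G_\beta(v)=\Bigl(\Lambda_\beta(v),\ \bigcup_{v'\in O_\beta(v)}(\bar c(0)v')_1\,\Lambda_\beta(v)\Bigr).
\end{equation}
In both cases let $F'(\bar c)=G_\eta(1)$.

\emph{The level of $F'$.} The map $\Lambda_\beta$ is a finite-valued function $\Lambda$ of $\bar c\rs\beta$. The map $G_\beta$ is determined by $\Lambda_\beta$ and the set $Z_\beta=\{(T_{\beta'},\bar c(0)):\beta'<\beta\}$, and $T_\beta$ is determined by $G_\beta$ and $\bar c(\beta)$. So $F'$ arises from $\Lambda$ by accumulation. We apply Lemma~\ref{lem:accumulate}. For a point extension, $\Lambda$ and $F'$ are simple if $F$ is, and otherwise have the level of $F$. For a set extension of a map $h$ of level $k$, they have level $k$, both when $k=0$ and when $k>0$. Since $h'$ then has level $k+1$, this is the required bound.

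\emph{Correctness.} Fix $u$ and $c$, with $|c|=\eta$, and let $\bar c(\beta)=h'(u_{c(\beta)})$. Call a regular word $y$ \emph{admissible} if $uy=(u_ay)$ is a block family. The empty word is admissible, so it suffices to prove, by induction on $\beta\le\eta$, that
\begin{equation}\label{eq:correct}
G_\beta(h'(y))=h'\bigl((c\rs\beta)\ang{uy}\bigr)\quad\text{for all admissible $y$.}
\end{equation}
For $\zeta<\omega^\eta$, define the admissible word
\[
y^{[\zeta]}=y\prod_{0<\delta<\omega^\zeta}(u_{c(\lambda\delta)}\,y).
\]
Suppose that $\zeta$ is $0$ or a successor. Grouping factors into runs of length $\omega^\zeta$ and using (\ref{eq:lambda}), we get
\begin{equation}\label{eq:regroup}
(y^{[\zeta]})^{[\zeta']}=y^{[\zeta+\zeta']},\qquad
(c\rs\beta)\ang{uy}=(c\rs\beta)\ang{uy^{[\zeta]}}\quad\text{if }\zeta<\omega^\beta.
\end{equation}
Let $\zeta_0=1$, and let $\zeta_\beta=\omega^\beta+1$ for $\beta\ge1$. By (\ref{eq:absorb}), for $\beta<\eta$,
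\begin{equation}\label{eq:step}
y^{[\zeta_\beta]}=yb\,(u_{c(\beta)}\,yb)^\omega,\quad\text{where }b=(c\rs\beta)\ang{uy}.
\end{equation}

Statement (\ref{eq:correct}) is trivial for $\beta=0$. Let $\beta\ge1$ and $w=(c\rs\beta)\ang{uy}$. By (\ref{eq:step}) and the induction hypothesis, for $\beta'<\beta$, the map $T_{\beta'}$ sends $h'(y)$ to $h'(y^{[\zeta_{\beta'}]})$, for every admissible $y$. The finite sums of the $\zeta_{\beta'}$ with $\beta'<\beta$ are exactly $0$ and the successors below $\omega^\beta$. So by (\ref{eq:regroup}), $O_\beta(h'(y))$ is the set of values $h'(y^{[\zeta]})$ for these $\zeta$.

Consider a set extension. By Lemma~\ref{lem:words}(c) and (e), together with (\ref{eq:absorb}) and (\ref{eq:regroup}), each lift of $w$ has the form $z^*d\ang z$ for one of these $\zeta$. Here $z^*$ is a lift of $u_{c(0)}y^{[\zeta]}$, the word $d$ is regular of length $\beta$, and $z_{d(\beta')}$ is a lift of $u_{c(\beta')}y^{[\zeta]}$ for each $\beta'<\beta$. Its value under $h$ therefore belongs to (\ref{eq:set}), with $v=h'(y)$ and $v'=h'(y^{[\zeta]})$.

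Conversely, take an element $mF(d)$ of (\ref{eq:set}), arising from $v'=h'(y^{[\zeta]})$. For each index $a$ and each $q\in h'(u_ay^{[\zeta]})$, choose a lift $z_{a,q}$ of $u_ay^{[\zeta]}$ with value $q$. Then $z_{c(0),m}\,(c\rs\beta,d)\ang z$ is a lift of $w$ with value $mF(d)$.

For a point extension, $h(w,\emptyset)=\Lambda_\beta(h'(y))$ by the property of $F$. For each $\zeta$ as above, $w=u_{c(0)}y^{[\zeta]}w$, and every position of $w$ lies in one of the prefixes $u_{c(0)}y^{[\zeta]}$. This gives (\ref{eq:point}).
\end{proof}

Now let $h$ be a type map of level $k$ over the one-letter alphabet. Put $t(\xi)=h(\omega^\xi)$, and let $f_m(\eta)$ be the value of $F$ on the constant word with letter $m$ and length $\eta\ge1$. Lemmas~\ref{lem:compose} and~\ref{lem:descent} give
\begin{equation}\label{eq:powers}
t(\xi+1)=t(\xi)^\omega,\qquad t(\xi+\omega^\eta)=f_{t(\xi)}(\eta)\quad(\eta\ge1).
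\end{equation}
If $k=0$, each $f_m$ is constant from some finite $\eta$ on. If $k>0$, each condition $f_m(\eta)=m'$ is expressed by a sentence about $\eta$ of level at most $k-1$.

\begin{lemma}\label{lem:upper}
Let $\chi$ be a monadic sentence about ordinals.
\begin{itemize}
\item[(a)] If $\eps$ satisfies $\chi$, then so does some infinite $\gamma<\eps$.
\item[(b)] The set of ordinals that satisfy $\chi$ is regular.
\item[(c)] It is decidable, given $\chi$, whether some $\gamma<\eps$ satisfies it.
\end{itemize}
\end{lemma}

\begin{proof}
Each part is by induction on the level $k$ of $\chi$. Let $h$ be a type map of level $k$ that determines $\chi$.

(a) There is an infinite $\eta<\eps$ with $f_{t(0)}(\eta)=f_{t(0)}(\eps)$. If $k=0$, take $\eta=\omega$, and otherwise use the induction hypothesis. By (\ref{eq:powers}), $h(\kappa_\eta)=h(\kappa_{\eps})=h(\eps)$, and $\kappa_\eta<\eps$.

(b) The fibers of each $f_m$ are regular, by Lemma~\ref{lem:words}(a) if $k=0$ and by the induction hypothesis otherwise. The values attained by $h$ form a finite monoid $H$, and $t(\xi)t(\xi')=t(\xi')$ for $\xi<\xi'$. So the right ideals $t(\xi)H$ decrease, and $\omega_1$ splits into finitely many intervals $J$ on which they are constant.

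Fix $J$, let $\mu=\min J$, and let $J^-$ be $J$ without its greatest element, if it has one. If $\xi\in J^-$ and $\xi'\in J$, choose $\xi''>\xi$ in $J$ and write $t(\xi')=t(\xi'')q$ with $q\in H$. This shows that
\begin{equation}\label{eq:rightzero}
t(\xi)t(\xi')=t(\xi')\qquad(\xi\in J^-,\ \xi'\in J).
\end{equation}
Hence, for $\xi\in J^-$,
\[
t(\mu+1)=t(\mu)^\omega=(t(\xi)t(\mu))^\omega=h((\omega^\xi+\omega^\mu)\cdot\omega)=t(\xi+1).
\]
Let $I=J^-\setminus\{\mu\}$ and $\xi\in I$. If $\ell\xi=0$, then $t(\xi)=t(\mu+1)$. If $\ell\xi=\eta\ge1$, then $\xi=\xi'+1+\omega^\eta$ for some $\xi'\in J^-$, so $t(\xi)=f_{t(\mu+1)}(\eta)$. Thus $t(\xi)=g_I(\ell\xi)$ on $I$, for a coloring $g_I$.

Now $h(\gamma)$ is the product of the $t(\xi)$ over the normal form of $\gamma$. By (\ref{eq:rightzero}), the exponents in $I$ contribute $g_I(\ell(e_I(\gamma)))$, or $1$ if there are none. Each of the finitely many ordinals $\xi$ outside these intervals $I$ contributes $t(\xi)^{\gamma[\xi]}$, which is ultimately periodic in $\gamma[\xi]$. So $h$ is a coloring.

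(c) All the constructions above are effective. We can compute which maps $m\mapsto f_m(\eta)$ occur for $1\le\eta<\eps$, by Lemma~\ref{lem:accumulate}(c) if $k=0$ and by the induction hypothesis otherwise. By (\ref{eq:powers}), closing $\{t(0)\}$ under these maps and $m\mapsto m^\omega$ gives $\{t(\xi):\xi<\eps\}$. The monoid that this set generates is $\{h(\gamma):\gamma<\eps\}$.
\end{proof}

\subsection*{Defining the regular sets}

We now prove a converse of Lemma~\ref{lem:upper}(b) below $\eps$. Write $X\prec Y$ if some element of $X$ is less than some element of $Y$. Singletons are regular, so points can be treated as minimal nonempty sets. Every monadic sentence about ordinals is therefore equivalent to one in \emph{set form}, which has only set variables and the atomic formulas $X\subseteq Y$ and $X\prec Y$.

\begin{lemma}\label{lem:interpret}
For each monadic sentence $\chi$ about ordinals, we can construct a sentence $\chi^\lambda$ such that $\gamma$ satisfies $\chi^\lambda$ iff $\lambda\gamma$ satisfies $\chi$.
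\end{lemma}

\begin{proof}
A \emph{club} in a limit ordinal is a \emph{regular} closed unbounded subset. A set is \emph{stationary} if it meets every club. Both notions are expressible by monadic formulas.

Suppose that $\eta=\lambda\gamma\ge1$. Splitting off last terms, write $\gamma=\gamma_0+\omega^\beta$ and $\beta=\beta_0+\omega^\eta$. For $\beta_0\le\zeta<\beta$, let
\[
C_\zeta=\{\delta:\gamma_0<\delta<\gamma,\ \ell\delta>\zeta\}.
\]
These sets form a decreasing chain of clubs, and $\lambda$ maps each of them onto $\eta$.

Given a regular $X\subseteq\gamma$, take a scheme for it in which some $I=[\zeta,\beta)$, with $\beta_0\le\zeta<\beta$, is an interval. On $C_\zeta$, the reading on $I$ is $g_I(\lambda\delta)$, and the other readings are constant. So there is a unique regular $X^*\subseteq\eta$ such that, for all sufficiently large $\zeta<\beta$,
\begin{equation}\label{eq:germ}
\delta\in X\quad\text{iff}\quad\lambda\delta\in X^*\qquad(\delta\in C_\zeta).
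\end{equation}
The map $X\mapsto X^*$ is a Boolean homomorphism. It is onto the regular subsets of $\eta$, since preimages of regular sets under $\lambda$ are regular.

Every club $X$ includes one of the sets $C_\zeta$. To see this, take $I=[\zeta,\beta)$ as above. Being unbounded, $X$ has an element $\gamma_0+\delta+\delta'$ in which $\delta$ is a nonzero multiple of $\omega^\zeta$ and $\delta'<\omega^\zeta$. Put $e=\ell\delta$. For each multiple $\delta_1<\omega^\beta$ of $\omega^e$, the ordinal $\gamma_0+\delta_1+\omega^e+\delta'$ has the same readings as this element, so it is in $X$. These ordinals accumulate at every point of $C_e$. Hence $C_e\subseteq X$. It follows that a regular $X$ is stationary iff $X^*\ne\emptyset$, and that any two clubs meet.

On the other hand, a limit ordinal $\gamma$ with $\lambda\gamma=0$ has the form $\gamma_0+\omega^{\xi+1}$. The ordinals $\gamma_0+\omega^\xi j$ with $j$ even, and those with $j$ odd, then form disjoint clubs. So $\lambda\gamma\ge1$ is expressible: it says that $\gamma$ is a limit in which any two clubs meet.

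Return to the case $\lambda\gamma\ge1$, and let
\[
X^+=\{\delta<\gamma:\lambda\delta\ge1\text{ and $X\cap\delta$ is stationary in }\delta\}.
\]
Take $\zeta$ as in (\ref{eq:germ}), and $\delta\in C_\zeta$ with $\lambda\delta\ge1$. The corresponding clubs of $\delta$ are eventually included in $C_\zeta$. So $(X\cap\delta)^*$, computed in $\delta$, is $X^*\cap\lambda\delta$. Thus any $\delta\in C_\zeta$ is in $X^+$ iff $X^*\cap\lambda\delta\ne\emptyset$. Consequently,
\[
\begin{array}{lll}
X^*\subseteq Y^*&\text{iff}&X\setminus Y\text{ is not stationary,}\\
X^*\prec Y^*&\text{iff}&X^+\cap Y\text{ is stationary.}
\end{array}
\]
Put $\chi$ in set form and replace its atomic formulas by the right-hand sides. The result is correct when $\lambda\gamma\ge1$. In the expressible case $\lambda\gamma=0$, use the truth value of $\chi$ in the ordinal $0$.
\end{proof}

Call a set \emph{definable} if its members below $\eps$ are exactly the ordinals below $\eps$ that satisfy some monadic sentence. By relativization, a formula about $\gamma$ can refer to the membership of any $\delta\le\gamma$ in a definable set.

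\begin{lemma}\label{lem:lower}
Every regular set is definable. A definition of $\{\gamma\}$ can be computed from the iterated Cantor normal form of $\gamma<\eps$.
\end{lemma}

\begin{proof}
Let $P_\xi$ be the set of multiples of $\omega^\xi$, including $0$. If $P_{\xi_1},\dots,P_{\xi_r}$ are definable, then so is the singleton of the ordinal with normal form $\omega^{\xi_1}+\dots+\omega^{\xi_r}$. Indeed, its $j$th partial sum is the least element of $P_{\xi_j}$ above the previous one.

We define $P_\xi$ by effective recursion on $\xi<\eps$. The set $P_0$ is everything, and $\gamma\in P_{\xi+1}$ iff $P_\xi\cap\gamma$ has no greatest element. If $\xi$ is a limit, split off its last term to write $\xi=\xi'+\omega^\eta$, where $1\le\eta<\xi$. The exponents of $\eta$ are less than $\xi$, so $\{\eta\}$ is definable. By Lemma~\ref{lem:interpret}, so is
\[
Y=\{\delta\in P_{\xi'+1}:\lambda\delta=\eta\}.
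\]
Every $\delta\in Y$ has $\ell\delta\ge\xi$, and $Y$ contains every $\delta$ with $\ell\delta=\xi$. So $P_\xi$ consists of $0$, the elements of $Y$, and their limits.

It remains to treat the generators in Definition~\ref{def:regular}, by induction on their construction. We may ignore exponents that are at least $\eps$. Let $\gamma_\xi$ be the greatest element of $P_\xi$ that is at most $\gamma$. Then $\gamma[\xi]$ is the size of the finite set $P_\xi\cap(\gamma_{\xi+1},\gamma]$. All finite sets are regular, so the usual monadic formula for counting expresses $\gamma[\xi]\in U$. For (ii), let $I=[\xi,\zeta)$ with $\xi<\zeta\le\eps$. Then $e_I(\gamma)$ exists iff $\gamma_\xi\notin P_\zeta$, where $P_{\eps}\cap\eps=\{0\}$. In that case $\ell(e_I(\gamma))=\lambda\gamma_\xi$, and Lemma~\ref{lem:interpret} applies.
\end{proof}

\subsection*{The remaining theorems}

\begin{proof}[Proof of Theorems~\ref{thm:sharp} and~\ref{thm:regular}]
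In $M_\alpha$, a sentence that mentions a primitive proposition other than $p$ is defined nowhere, and can be ignored. The agent is always aware of the other sentences, so we identify their concepts with their truth sets. Let $\B$ be the family of regular subsets of $\alpha$.

Under $\sat_\B$, sentences evaluated at the world $\gamma$ express the same properties as monadic sentences about the ordinal $\gamma$, by effective translations that do not depend on $\gamma$. In one direction, take set form, and translate $X\subseteq Y$ as $K(x\rimp y)$ and $X\prec Y$ as $\neg K\neg(y\land\neg K\neg x)$. In the other, represent a concept by its restriction to $\gamma$ and its truth value at $\gamma$. Then $\forall x$ becomes a set quantifier together with a conjunction over that truth value. The operator $K$ becomes a point quantifier $\forall\delta$, followed by a case distinction on the truth values at $\delta$ and relativization to $\delta$. Awareness formulas are true, and $p$ says that the longest finite final segment of $\gamma$ has even size.

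For $\alpha=\eps$, Lemmas~\ref{lem:upper}(b) and~\ref{lem:lower} now show that $\B$ is self-generating. So $\sat_\B$ is the unique solution for $M_{\eps}$. Lemma~\ref{lem:upper}(c) decides truth at all worlds. Combined with the definition of $\{\gamma\}$, it also decides truth at $\gamma$. This proves Theorem~\ref{thm:regular}.

If $\alpha\le\eps$, then $M_\alpha$ has a solution by Theorem~\ref{thm:exists}. A solution for any larger $\alpha$, countable or not, would restrict to one for $M_{\eps+1}$. By the proof of Theorem~\ref{thm:exists}, this would be the free extension of the solution for $M_{\eps}$. The family $\F$ of that extension consists of the regular subsets of $\eps+1$. By Lemma~\ref{lem:konig}, the world $\eps$ would have a separator $\sigma$. Then $\neg\sigma$ would hold at $\eps$ and at no smaller ordinal, contrary to Lemma~\ref{lem:upper}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflexive}]
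Let $M$ be a well-founded transitive one-agent structure. We take $s\dn$, and hence the notion of separator, from $M$. Let $\B$ be the family of concepts of a solution, for either $M$ or $M^r$, in which every world has a separator. We claim that $\B$ is self-generating in both structures.

Under $\sat_\B$, the formula $K\phi$ of $M^r$ is expressed in $M$ by $\phi\land K\phi$. The formula $K\phi$ of $M$ is expressed in $M^r$ by
\[
\exists x\bigl(Ax\land\neg x\land K(x\rimp\phi)\land\forall y(Ay\land y\rimp K(\neg x\rimp y))\bigr),
\]
with $x$ and $y$ fresh. Indeed, let $\sigma$ be a separator for $s$. If $\phi$ is defined at $s$ and true on $s\dn$, then the concept of $\sigma$ is a witness at $s$. Here we use that a concept of which the agent is aware at $s$ is defined throughout $\cone(s)$. Conversely, taking $y$ to be the concept of $\neg\sigma$ shows that any witness is true on $s\dn$, and hence that $\phi$ is. Both translations preserve definedness and awareness, and $X\phi$ is equivalent to $A\phi\land K\phi$. So sentences have the same family of concepts in the two structures, which proves the claim.

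The first assertion now follows from Theorem~\ref{thm:exists} and Lemma~\ref{lem:konig}. For the second, by the claim and Theorem~\ref{thm:sharp}, it suffices to show that a solution for $M^r_{\eps+1}$ would give each $\gamma$ a separator $\sigma_\gamma$. We use induction on $\gamma$, noting that $K\sigma_\delta$ holds exactly at the worlds below $\delta$. Take $\sigma_0=\neg\top$. Take $\sigma_{\delta+1}=K\sigma_\delta\lor p$ if $\delta$ is even, and $\sigma_{\delta+1}=K\sigma_\delta\lor\neg p$ if $\delta$ is odd.

If $\gamma$ is a limit, the sentence $\iota$ of Example~\ref{ex:star} holds at each $\delta<\gamma$, with witness $\neg\sigma_\delta$. If it fails at $\gamma$, it is a separator. Otherwise it has a witness $\psi$ at $\gamma$. For $\delta<\gamma$, the sentence $\neg K\sigma_{\delta+1}$ is true at $\gamma$ and false at $\delta$, so $\psi$ is false at $\delta$. Then $\neg\psi$ is a separator.
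\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beklemishev, L. D. (2004). Provability algebras and proof-theoretic ordinals, I. \emph{Annals of Pure and Applied Logic} 128, 103--123.
\item Beklemishev, L. D. and D. Gabelaia (2014). Topological interpretations of provability logic. In \emph{Leo Esakia on Duality in Modal and Intuitionistic Logics}. Springer. arXiv:1210.7317.
\item Blass, A. (1990). Infinitary combinatorics and modal logic. \emph{Journal of Symbolic Logic} 55, 761--778.
\item B\"uchi, J. R. (1973). The monadic second order theory of $\omega_1$. In \emph{Decidable Theories II}, Lecture Notes in Mathematics 328. Springer.
\item Fagin, R. and J. Y. Halpern (1988). Belief, awareness, and limited reasoning. \emph{Artificial Intelligence} 34, 39--76.
\item Fine, K. (1970). Propositional quantifiers in modal logic. \emph{Theoria} 36, 336--346.
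\item Fritz, P. (2024). \emph{Propositional Quantifiers}. Cambridge University Press.
\item Fritz, P. and H. Lederman (2015). Standard state space models of unawareness. In \emph{Proceedings of TARK 2015}. arXiv:1606.07520.
\item Gurevich, Y., M. Magidor, and S. Shelah (1983). The monadic theory of $\omega_2$. \emph{Journal of Symbolic Logic} 48, 387--398.
\item Halbach, V., H. Leitgeb, and P. Welch (2003). Possible-worlds semantics for modal notions conceived as predicates. \emph{Journal of Philosophical Logic} 32, 179--223.
\item Halpern, J. Y. and L. C. R\^ego (2009a). Reasoning about knowledge of unawareness. \emph{Games and Economic Behavior} 67, 503--525. arXiv:cs/0603020.
\item Halpern, J. Y. and L. C. R\^ego (2009b). Reasoning about knowledge of unawareness revisited. In \emph{Proceedings of TARK 2009}. arXiv:0906.4321.
\item Heifetz, A., M. Meier, and B. C. Schipper (2006). Interactive unawareness. \emph{Journal of Economic Theory} 130, 78--94.
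\item Ignatiev, K. N. (1993). On strong provability predicates and the associated modal logics. \emph{Journal of Symbolic Logic} 58, 249--290.
\item K\"onig, J. (1905). \"Uber die Grundlagen der Mengenlehre und das Kontinuumproblem. \emph{Mathematische Annalen} 61, 156--160.
\item Kripke, S. (1976). Is there a problem about substitutional quantification? In G. Evans and J. McDowell (Eds.), \emph{Truth and Meaning}. Oxford University Press.
\item Schipper, B. C. (2022). Interactive awareness of unawareness. Manuscript, University of California, Davis.
\item Shelah, S. (1975). The monadic theory of order. \emph{Annals of Mathematics} 102, 379--419.
\end{list}

\end{document}
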